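# Exact Randomness Thresholds for the Inductive Success of Semimeasures

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictions of an optimal c.e. semimeasure converge almost surely to those of the true computable measure. Kusum [8] showed that 2-computable randomness guarantees this convergence, and that for one particular optimal semimeasure difference randomness does not. We determine how much randomness is needed along the standard relativized scales. Fix any optimal c.e. semimeasure and any atomless computable measure. Schnorr randomness relative to an oracle $A$ guarantees convergence if and only if $\varnothing''\le_T A$. Martin-Löf randomness relative to $A$ guarantees it if and only if $\varnothing'\le_{LR}A$, and the same holds for weak 2-randomness. In particular, every optimal semimeasure fails on a sequence that is both weakly 2-random and Demuth random. For Solomonoff priors and the uniform measure, we also prove a converse to Kusum's positive theorem: a relativization of Schnorr, computable, Martin-Löf or weak 2-randomness guarantees convergence exactly when it implies 2-computable randomness.

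## Contents

1. Introduction
2. Solomonoff Induction and Relative Randomness
3. Forcing Prediction Errors
4. Thresholds for Schnorr and Martin-Löf Randomness
5. The Necessity of 2-Computable Randomness
6. Conclusion

# 1 Introduction

## 1.1 Outline

A learner observes the bits of a sequence drawn from an unknown computable measure and must predict each bit from the earlier ones. Solomonoff [15] proved that an optimal c.e. semimeasure learns the correct predictions with probability one. Algorithmic randomness lets us ask for a guarantee about individual data streams: how random must a sequence be for the learner to succeed on it?

Kusum [8] placed the answer above difference randomness and at most at 2-computable randomness. Many notions lie in that gap, and her negative result uses a semimeasure built for the purpose. We prove the following exact results, in which $A$ is an arbitrary oracle.

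| Notion, relative to $A$ | Guarantees convergence iff | Proved for |
|---|---|---|
| Schnorr randomness | $\varnothing''\le_T A$ | each optimal semimeasure and each atomless computable measure |
| Martin-Löf or weak 2-randomness | $\varnothing'\le_{LR}A$ | each optimal semimeasure and each atomless computable measure |
| Computable randomness | it implies 2-computable randomness | each Solomonoff prior, with the uniform measure |

In the first two rows the failures are large. For any prescribed $\delta>0$, the learner infinitely often gives probability less than $\delta$ to the bit that occurs, although its true probability exceeds $1/3$.

The rest of this section fixes notation. Section 2 reviews earlier work and records the positive halves of our theorems. Section 3 develops a method for making an arbitrary optimal semimeasure err on a highly random sequence. Section 4 derives the first two rows of the table and answers two questions from [8]. Section 5 proves the third row, and Section 6 lists what remains open.

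## 1.2 Preliminaries

For $\alpha\in\{0,1\}^\infty$, we write $\alpha_n$ for its $n$-th bit and $\alpha_{1:n}$ for its first $n$ bits. The empty string is $\epsilon$, and $\preceq$ is the prefix relation. The open sets generated by a string $\sigma$ and by a set of strings $Q$ are $[\sigma]$ and $[Q]$.

Throughout, $\mu$ is a computable probability measure and $\lambda$ is the uniform measure. If $\mu(\sigma)>0$, then $\mu(U\mid\sigma)=\mu(U\cap[\sigma])/\mu(\sigma)$. We use the same notation with a string or a set of strings in place of $U$. The *support* of $\mu$ consists of the sequences all of whose prefixes have positive measure. We call $\mu$ *atomless* if all singletons are null.

**Definition 1.2.1.** *A semimeasure is a function $\nu:\{0,1\}^*\to[0,1]$ with $\nu(\sigma)\ge\nu(\sigma0)+\nu(\sigma1)$. It is c.e. if its values are uniformly approximable from below. A c.e. semimeasure $M$ is optimal if for each c.e. semimeasure $\nu$ there is $\gamma>0$ with $M\ge\gamma\nu$. It is a mixture if $M=\sum_i g_i\nu_i$, where $(\nu_i)$ effectively lists all c.e. semimeasures and the $g_i$ are positive c.e. weights with sum at most $1$.*

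The mixtures are the Solomonoff priors of universal monotone machines, and they form a proper subclass of the optimal c.e. semimeasures [16]. The prediction of $M$ is $M(b\mid\sigma)=M(\sigma b)/M(\sigma)$.

**Definition 1.2.2.** *Let $\alpha$ be in the support of $\mu$. Then $M$ converges on-sequence along $\alpha$ if*
$$M(\alpha_n\mid\alpha_{1:n-1})/\mu(\alpha_n\mid\alpha_{1:n-1})\to1,$$
*and off-sequence if $M(b\mid\alpha_{1:n-1})-\mu(b\mid\alpha_{1:n-1})\to0$ for both bits $b$. For $\delta>0$, we call $\alpha$ a $\delta$-failure of $M$ if there are infinitely many $n$ with*
$$\mu(\alpha_n\mid\alpha_{1:n-1})>1/3\qquad\text{and}\qquad M(\alpha_n\mid\alpha_{1:n-1})<\delta .$$

A $\delta$-failure with $\delta<1/3$ violates both kinds of convergence.

**Definition 1.2.3.** *An $A$-test is a sequence $(V_n)$ of uniformly $\Sigma^0_1(A)$ classes with $\mu(V_n)\to0$. A sequence passes it if it lies outside $\bigcap_nV_n$. With respect to $\mu$ and relative to $A$, a sequence is*

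1. *weakly 2-random if it passes all $A$-tests;*
2. *Martin-Löf random if it passes those with $\mu(V_n)\le2^{-n}$;*
3. *Schnorr random if it passes those with $\mu(V_n)\le 2^{-n}$ and $\mu(V_n)$ uniformly $A$-computable.*

We need computable randomness only for $\lambda$. A *martingale* is a nonnegative function $N$ on strings with $2N(\sigma)=N(\sigma0)+N(\sigma1)$. A sequence is *computably random relative to $A$* if every $A$-computable martingale is bounded along it. Martin-Löf randomness and computable randomness relative to $\varnothing'$ are called *2-randomness* and *2-computable randomness*. The former implies the latter.

Let $K^A$ be prefix-free complexity relative to $A$. We use the following standard facts [4, 14].

- **(F1)** A sequence $\alpha$ is $\mu$-Martin-Löf random relative to $A$ iff $K^A(\alpha_{1:n})\ge-\log_2\mu(\alpha_{1:n})-O(1)$.
- **(F2)** A nonnegative $\mu$-integrable function that is lower semicomputable relative to $A$ is finite at every such $\alpha$.
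- **(F3)** If $D$ is an $A$-c.e. set of pairs with $\sum_{(n,x)\in D}2^{-n}<\infty$, then $K^A(x)\le n+O(1)$ for $(n,x)\in D$.
- **(F4)** If $\alpha$ is not computably random relative to $A$, then some *rational $A$-martingale* tends to infinity along $\alpha$. By this we mean a martingale with positive rational values that $A$ computes exactly.

We write $\varnothing'\le_{LR}A$ if every $\lambda$-Martin-Löf random sequence relative to $A$ is 2-random.

**Theorem 1.2.4. (Kjos-Hanssen, Miller and Solomon [7, Corollary 2.7])** *$\varnothing'\le_{LR}A$ if and only if $K^A(x)\le K^{\varnothing'}(x)+O(1)$ for all $x$.*

# 2 Solomonoff Induction and Relative Randomness

## 2.1 Some History

Hutter and Muchnik [6] constructed an optimal c.e. semimeasure that fails on a $\lambda$-Martin-Löf random sequence, and left open whether all optimal semimeasures do. Lattimore and Hutter [9] showed that every mixture fails on some Martin-Löf random sequence. Miyabe [11] proposed looking at stronger notions. Kusum took up this proposal and proved the two bounds that we improve.

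**Theorem 2.1.1. (Kusum [8, Proposition 6.1.3 and Theorem 7.3.2])** *For the measure $\lambda$:*

1. *Every optimal c.e. semimeasure converges off-sequence along every 2-computably random sequence.*
2. *Some optimal c.e. semimeasure fails to converge on-sequence along some difference random sequence.*

She states the first part for all computable measures. She also calls a sequence *SD random* if all c.e. supermartingales converge along it, and asks whether this follows from Oberwolfach randomness or from density randomness [8, Section 8.2].

Thresholds like ours are familiar from the comparison of randomness notions with one another. For example, Schnorr randomness relative to $A$ implies Martin-Löf randomness iff $\varnothing'\le_TA$ (Franklin, Stephan and Yu [5]; see also [1]). A sequence that merely fails to be 2-random, however, need not defeat a given predictor. Our task is to turn such a deficiency into prediction errors.

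We borrow several ideas. Coding a set of finite weight by independent events comes from [7]. Our finite-extension arguments follow Bienvenu and Miller [3]. A c.e. supermartingale that fills in abandoned branches appears in [6]. Rare forced bits are used to separate randomness notions in [13], and the failure of unnormalized mixtures to predict forced bits is studied in [10].

## 2.2 Convergence from 2-Randomness

The positive halves of our theorems follow from known results.

**Fact 2.2.1.** *Let $M$ be an optimal c.e. semimeasure. It converges in both senses along every $\mu$-2-random sequence. Hence it does so along every $\mu$-Schnorr random sequence relative to $A$ if $\varnothing''\le_TA$, and along every $\mu$-Martin-Löf random sequence relative to $A$ if $\varnothing'\le_{LR}A$.*

*Proof.* Take $\gamma>0$ with $M\ge\gamma\mu$. By [6, Lemma 4], each of
$$\sum_n\sum_b\Big(\sqrt{M(b\mid\alpha_{1:n-1})}-\sqrt{\mu(b\mid\alpha_{1:n-1})}\Big)^2,\qquad
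\sum_n\Bigg(\sqrt{\frac{M(\alpha_n\mid\alpha_{1:n-1})}{\mu(\alpha_n\mid\alpha_{1:n-1})}}-1\Bigg)^2$$
has $\mu$-expectation at most $\ln(1/\gamma)$. With undefined terms set to $0$, both sums are lower semicomputable relative to $\varnothing'$. By (F2) they are finite on 2-random sequences, so their terms tend to $0$.

The measure of a $\Sigma^0_1(\varnothing')$ class is uniformly $\varnothing''$-computable. Thus, if $\varnothing''\le_TA$, Schnorr randomness relative to $A$ implies 2-randomness. If $\varnothing'\le_{LR}A$, then Martin-Löf randomness relative to $A$ implies 2-randomness by Theorem 1.2.4 and (F1). □

# 3 Forcing Prediction Errors

In Sections 3 and 4, $\mu$ is an atomless computable measure and $M$ is an optimal c.e. semimeasure.

Fix a computable bijective pairing function with $\langle n,x\rangle\ge n,x$. Give the number $\langle n,x\rangle$ the *weight* $w(\langle n,x\rangle)=2^{-n}$, and let $w(S)=\sum_{i\in S}w(i)$.

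We divide a sequence into rounds. In round $i$, with probability of order $w(i)$, the sequence meets a trial. We then fix a co-c.e. set $S$ of finite weight and make $M$ err at trials whose round belongs to $S$. A 2-random sequence meets only finitely many of these, but a slightly less random sequence can meet infinitely many.

## 3.1 Rounds and Trials

Call a string $\tau$ *splitting* if $\mu(\tau0)>0$ and $\mu(\tau1)>0$.

**Lemma 3.1.1.** *Given $\sigma$ with $\mu(\sigma)>0$ and a rational $q\in(0,1)$, we can effectively find a finite prefix-free set $Q$ of splitting extensions of $\sigma$ with $q/2<\mu(Q\mid\sigma)<q$.*

*Proof.* The conditions on $Q$ are c.e., so it suffices to show that $Q$ exists. By atomlessness and compactness, there is $n\ge|\sigma|$ such that all strings of length $n$ have measure below $q\mu(\sigma)/2$. Every sequence in the support has infinitely many splitting prefixes, since otherwise it would be an atom. Hence the strings that are minimal among the splitting extensions of $\sigma$ of length at least $n$ cover $[\sigma]$ up to a null set. Add them to $Q$ one at a time until $\mu(Q\mid\sigma)$ first exceeds $q/2$. □

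Everything that follows depends on an integer parameter $k\ge4$, which we suppress from the notation. Put
$$\beta=2^{-k},\qquad q_i=\beta\,w(i)/4,\qquad p_i=\beta q_i .$$
Let $F_0=\{\epsilon\}$. For each $\sigma\in F_i$, do the following.

1. Apply Lemma 3.1.1 to $\sigma$ and $q_i$, obtaining $Q(\sigma)$. Its members are the *trials* of round $i$ above $\sigma$.
2. For each $\tau\in Q(\sigma)$, find a one-bit extension $\tau^+$ with $\mu(\tau^+\mid\tau)>1/3$, and call the other one $\tau^-$. Apply Lemma 3.1.1 to $\tau^+$ and $\beta$, obtaining $G(\tau)$. Then
$$\beta/6<\mu(G(\tau)\mid\tau)<\beta. \tag{1}$$
3. Enlarge $\bigcup_{\tau\in Q(\sigma)}(\{\tau^-\}\cup G(\tau))$ to a finite prefix-free set $C(\sigma)$ with $[C(\sigma)]=[\sigma]$.

Let $F_{i+1}$ consist of the strings of positive measure in $\bigcup_{\sigma\in F_i}C(\sigma)$.

Each $F_i$ is finite and prefix-free, and is c.e. uniformly in $k$ and $i$. Its strings have length at least $i$, and every sequence in the support has exactly one prefix in it. A member of $C(\sigma)$ either properly extends a trial in $Q(\sigma)$ or is incomparable with all of them. Define
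$$B_i=\bigcup_{\sigma\in F_i}[Q(\sigma)],\qquad G_i=\bigcup_{\sigma\in F_i}\ \bigcup_{\tau\in Q(\sigma)}[G(\tau)].$$
These are uniformly $\Sigma^0_1$ classes with $G_i\subseteq B_i$.

**Lemma 3.1.2.** *Let $\rho\in F_m$ and $i,j\ge m$.*

1. *$\mu(B_i\mid\rho)<q_i$ and $p_i/12<\mu(G_i\mid\rho)<p_i$.*
2. *Suppose $H$ is, up to a null set, a union of cylinders $[\sigma]$ with $\sigma\in F_i$. Then $\mu(H\cap B_i\mid\rho)\le q_i\,\mu(H\mid\rho)$ and $\mu(H\cap G_i\mid\rho)\le p_i\,\mu(H\mid\rho)$.*
3. *If $i\ne j$, then $\mu(B_j\cap G_i\mid\rho)\le q_jp_i$.*

*Proof.* By step 1 and (1), the bounds in part 1 hold conditionally on each $\sigma\in F_i$. Averaging over these $\sigma$ gives parts 1 and 2. For part 3, apply part 2 in the later of the two rounds, taking $H$ to be the event of the earlier round. □

## 3.2 A Semimeasure That Withholds Mass

Optimality gives lower bounds on $M$, but a prediction error also needs an upper bound on $M(\tau^+)$. We obtain one by holding back mass at $\tau$. If $M$ commits too much to $\tau^+$, we send the withheld mass to $\tau^-$ and gain a fixed factor on $M$ there. By optimality, such gains cannot be repeated indefinitely.

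**Proposition 3.2.1.** *Let $S$ be co-c.e. with $w(S)\le2$, and let $\delta>0$. There are $k\ge4$, a number $m_0$, a string $\sigma_0\in F_{m_0}$ and a $\Sigma^0_1$ class $U_0$ such that, with*
$$E=\bigcup_{i\in S,\ i\ge m_0}(B_i\setminus G_i),$$
*the following hold.*

1. *$\mu(U_0\cup E\mid\sigma_0)<1$.*
2. *Let $\alpha\in[\sigma_0]\setminus(U_0\cup E)$ be in the support. If $\tau\prec\alpha$ is a trial of a round $i\in S$ with $i\ge m_0$, then $\tau^+\prec\alpha$ and*
$$M(\tau^+)<\delta\cdot\min\Big\{M(\tau),\ \frac{M(\tau^-)}{\mu(\tau^-\mid\tau)}\Big\}. \tag{2}$$

*Proof.* **The construction.** For each $k$, we effectively assign masses $a(x)$ to certain strings $x$; all other strings have mass $0$. We also declare certain members of $\bigcup_iF_i$ to be *stations*. A station $\sigma$ has a *capital* $c(\sigma)$, which is a positive computable real, and a *rank* $r(\sigma)\in\mathbb N$. Its mass and its *ceiling* are
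$$a(\sigma)=c(\sigma)\mu(\sigma),\qquad h(\sigma)=2(1-\beta)^{r(\sigma)}c(\sigma).$$
The empty string is a station of capital $1$ and rank $0$.

Suppose $\sigma\in F_i$ has been declared a station. To *continue at* a string $y\in C(\sigma)$ means to declare $y$ a station with the capital and rank of $\sigma$, once $\mu(y)>0$ has been verified. We continue at every member of $C(\sigma)$ that extends no trial in $Q(\sigma)$.

For each $\tau\in Q(\sigma)$, we set $a(\tau)=c(\sigma)\mu(\tau)$ and $a(\tau^-)=c(\sigma)\mu(\tau^-)$, and we continue at every member of $G(\tau)$. We then wait for the following two c.e. events and act only on the first one observed.

- *Release:* $i\notin S$. Continue at all remaining members of $C(\sigma)$ that extend $\tau$.
- *Transfer:* $M(\tau^+)>3\beta h(\sigma)\mu(\tau)$. Raise $a(\tau^-)$ to $(1-\beta)a(\tau)$. Declare $\tau^-$ a station of capital $a(\tau^-)/\mu(\tau^-)$ and rank $r(\sigma)+1$.

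A transfer is well defined and increases $a(\tau^-)$, because $0<\mu(\tau^-\mid\tau)<2/3<1-\beta$.

The strings with positive mass form a tree. The successors of a station $\sigma$ are its trials and the stations in $C(\sigma)$ that extend none of them. Their masses sum to at most $a(\sigma)$. The successors of a trial $\tau\in Q(\sigma)$ are the members of $C(\sigma)$ above $\tau$ that receive mass. Without a transfer, their masses sum to at most $c(\sigma)\mu(\tau)=a(\tau)$. With a transfer, they sum to at most $(1-\beta)a(\tau)+\beta a(\tau)$, by (1). By induction on depth, every finite prefix-free set has total mass at most $a(\epsilon)=1$. Therefore
$$\nu_k(x)=\sup\Big\{\sum_{y\in P}a(y): P\text{ is finite and prefix-free, and }x\preceq y\text{ for all }y\in P\Big\}$$
is a c.e. semimeasure, uniformly in $k$, and $\nu_k\ge a$.

**The choice of $k$ and $\sigma_0$.** The sum $\sum_{k\ge4}k^{-2}\nu_k$ is a c.e. semimeasure. So there is $\gamma>0$, independent of $k$, with
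$$M(x)\ge\gamma k^{-2}a(x)\quad\text{for all }x. \tag{3}$$
Fix $k$ so large that $6\beta<\delta\gamma k^{-2}$.

Call a station $\sigma$ *cheap* if
$$M(\sigma)\le(1-\beta)h(\sigma)\mu(\sigma)=2(1-\beta)^{r(\sigma)+1}a(\sigma).$$
The empty string is cheap, and by (3) the ranks of cheap stations are bounded. Let $\sigma_0\in F_{m_0}$ be a cheap station of greatest rank. Write $c$, $r$ and $h$ for its capital, rank and ceiling, and put
$$U_0=\bigcup\{[x]:\sigma_0\preceq x\text{ and }M(x)>h\mu(x)\}.$$
This is a $\Sigma^0_1$ class. Summing over the minimal such $x$ gives $\mu(U_0)\le M(\sigma_0)/h\le(1-\beta)\mu(\sigma_0)$. Also $\mu(E\mid\sigma_0)\le\sum_{i\in S}q_i\le\beta/2$. This proves part 1.

**No transfer occurs along $\alpha$.** Let $\alpha$ be as in part 2. We show by induction on $i\ge m_0$ that its prefix $\sigma\in F_i$ is a station of capital $c$ and rank $r$. If $\alpha$ meets no trial in round $i$, the induction step is immediate. Suppose it meets the trial $\tau$. Since $\alpha\notin U_0$, we have $M(\tau)\le h\mu(\tau)$. A transfer at $\tau$ would give
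$$M(\tau^-)\le M(\tau)-M(\tau^+)<(1-3\beta)h\mu(\tau)\le(1-\beta)^3h\mu(\tau),$$
while
$$h(\tau^-)\mu(\tau^-)=2(1-\beta)^{r+1}(1-\beta)c\mu(\tau)=(1-\beta)^2h\mu(\tau).$$
Then $\tau^-$ would be a cheap station of rank $r+1$, contrary to the choice of $\sigma_0$. So there is no transfer at $\tau$.

If $i\notin S$, a release must therefore occur. If $i\in S$, then $\alpha\notin E$ implies that $\alpha$ extends a member of $G(\tau)$. In both cases we continue at the prefix of $\alpha$ in $F_{i+1}$. This completes the induction.

Finally, let $i\in S$. We have just seen that $\tau^+\prec\alpha$. No release is possible at $\tau$, and no transfer occurs, so the transfer condition is false:
$$M(\tau^+)\le3\beta h\mu(\tau)\le6\beta a(\tau)<\delta\gamma k^{-2}a(\tau).$$
Since $a(\tau^-)=\mu(\tau^-\mid\tau)a(\tau)$, inequality (3) shows that both terms of the minimum in (2) are at least $\gamma k^{-2}a(\tau)$. □

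## 3.3 Building a Random Sequence

We now need a sequence outside $U_0\cup E$ that lies in $G_i$ for infinitely many $i\in S$ and passes a given collection of tests. The next definition isolates what this requires of $S$.

**Definition 3.3.1.** *Let $U$ be open and $\rho\in F_m$. An index $i\ge m$ is blocked by $(U,\rho)$ if*
$$\mu(U\cap G_i\mid\rho)>p_i/50.$$
*A set $S$ escapes $U$ if, for all $k\ge4$, all $m$ and all $\rho\in F_m$ with $\mu(U\mid\rho)<1/100$, infinitely many $i\in S$ with $i\ge m$ are not blocked by $(U,\rho)$.*

**Proposition 3.3.2.** *Let $\mathcal U$ be a family of open sets that contains the $\Sigma^0_1$ classes and is closed under finite unions. Suppose some co-c.e. set $S$ with $w(S)\le2$ escapes every member of $\mathcal U$. Given $\delta>0$ and countably many tests with components in $\mathcal U$, there is a $\delta$-failure of $M$ that passes all of them.*

*Proof.* Take $k,m_0,\sigma_0,U_0,E$ from Proposition 3.2.1. The set $E$ is open, since each $B_i\setminus G_i$ is clopen. A *condition* is a pair $(\sigma,U)$ such that
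$$\sigma_0\preceq\sigma\in\bigcup_{m\ge m_0}F_m,\qquad U_0\subseteq U\in\mathcal U,\qquad\mu(U\cup E\mid\sigma)<1.$$
The pair $(\sigma_0,U_0)$ is a condition. We extend conditions in two ways.

*Passing a test.* Given a test $(V_n)$, choose $n$ with $\mu(V_n)<\mu([\sigma]\setminus(U\cup E))$. Then $(\sigma,U\cup V_n)$ is a condition.

*Meeting a trial.* By Lévy's zero-one law, $\mu(U\cup E\mid\xi_{1:n})\to0$ for almost every $\xi\in[\sigma]\setminus(U\cup E)$. So there are $m$ and $\rho\in F_m$ with $\sigma\preceq\rho$ and $\mu(U\cup E\mid\rho)<1/100$. Choose $i\in S$, $i\ge m$, that is not blocked by $(U,\rho)$.

For $j\in S$ with $m_0\le j<m$, the cylinder $[\rho]$ is either contained in $B_j\setminus G_j$ or disjoint from it. It must be disjoint, because $\mu(E\mid\rho)<1$. Also, $B_i\setminus G_i$ is disjoint from $G_i$. Lemma 3.1.2 now gives
$$\mu(E\cap G_i\mid\rho)\le\sum_{j\in S,\ j\ge m,\ j\ne i}q_jp_i\le\frac\beta2\,p_i\le\frac{p_i}{32},$$
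and hence
$$\mu(G_i\setminus(U\cup E)\mid\rho)>p_i\Big(\frac1{12}-\frac1{50}-\frac1{32}\Big)>0.$$
Thus there is $\sigma'\in F_{i+1}$ extending $\rho$ such that $[\sigma']\subseteq G_i$ and $(\sigma',U)$ is a condition.

Alternate the two steps, treating every test, to obtain conditions $(\sigma_s,U_s)$. Let $\alpha=\bigcup_s\sigma_s$, which lies in the support. If $\alpha$ belonged to the open set $U_s\cup E$, then $[\sigma_t]\subseteq U_t\cup E$ for large $t$, which is impossible for a condition. So $\alpha$ passes all the tests and avoids $U_0\cup E$. It meets trials in infinitely many rounds $i\in S$. At each such trial $\tau$ beyond $\sigma_0$, Proposition 3.2.1 gives $\tau^+\prec\alpha$ and $M(\tau^+)<\delta M(\tau)$, while $\mu(\tau^+\mid\tau)>1/3$. □

# 4 Thresholds for Schnorr and Martin-Löf Randomness

## 4.1 Schnorr Randomness

The sets $S$ that we need are most naturally enumerated with the help of $\varnothing'$. Attaching a witness makes them co-c.e. without changing their weight.

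**Lemma 4.1.1.** *For every $\Sigma^0_2$ set $Z$ there is a co-c.e. set $Z^*$ that contains exactly one number $\langle n,\langle x,t\rangle\rangle$ for each $\langle n,x\rangle\in Z$, and nothing else. In particular, $w(Z^*)=w(Z)$.*

*Proof.* Choose a computable relation $R$ such that $z\in Z$ iff $\{s:R(z,s)\}$ is finite. We may assume that $R(z,0)$ always holds. Put $\langle n,\langle x,t\rangle\rangle$ in $Z^*$ iff $t$ is the largest $s$ with $R(\langle n,x\rangle,s)$. □

**Theorem 4.1.2.** *Let $\mu$ be an atomless computable measure, $M$ an optimal c.e. semimeasure and $A$ an oracle.*

1. *If $\varnothing''\le_TA$, then $M$ converges in both senses along every $\mu$-Schnorr random sequence relative to $A$.*
2. *Otherwise, for every $\delta>0$, some $\delta$-failure of $M$ is both $\mu$-Schnorr random relative to $A$ and $\mu$-weakly 2-random.*

*Proof.* Part 1 is in Fact 2.2.1. For part 2, let $\mathcal U$ consist of the sets $V\cup W$, where $V$ is $\Sigma^0_1$ and $W$ is $\Sigma^0_1(A)$ with $A$-computable measure. This family is closed under finite unions and contains the components of all the relevant tests. By Proposition 3.3.2, it suffices to find a co-c.e. set of weight at most $2$ that escapes every member of $\mathcal U$.

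Say that $\ell$ is an *$n$-resolution* of an open set $U$ if some clopen $H\subseteq U$, generated by strings of length at most $\ell$, satisfies $\mu(U\setminus H)\le4^{-n}$. The oracle $\varnothing'$ computes the measures of $\Sigma^0_1$ classes uniformly. So it computes a function $u$ such that $u(n)$ is an $n$-resolution of each of the first $n$ such classes.

Fix a computable enumeration of $\varnothing'$ and a $\varnothing'$-computable enumeration of $\varnothing''$. Let $s(2j)$ be the stage at which $j$ enters $\varnothing'$, and let $s(2j+1)$ be the stage at which $j$ enters $\varnothing''$. These values are undefined if $j$ never enters. On the domain of $s$, put
$$f(n)=\max\{u(n),s(n)\}.$$
Then $Z=\{\langle n,f(n)\rangle:n\in\operatorname{dom}f\}$ is $\Sigma^0_2$ and has weight at most $2$. Let $S=Z^*$.

We claim that for every total $g\le_TA$, there are infinitely many $n\in\operatorname{dom}f$ with $f(n)>g(n)$. Suppose not. With finitely many exceptions, $j\in\varnothing'$ iff $j$ enters by stage $g(2j)$, so $\varnothing'\le_TA$. Then $A$ can run the enumeration of $\varnothing''$. Using $g(2j+1)$ in the same way gives $\varnothing''\le_TA$, a contradiction.

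Now fix $U=V\cup W\in\mathcal U$, $k\ge4$ and $\rho\in F_m$ with $\mu(U\mid\rho)<1/100$. There is $g\le_TA$ such that $g(n)$ is always an $n$-resolution of $W$. Take a large $n$ with $f(n)>g(n)$, and let $i=\langle n,\langle f(n),t\rangle\rangle$ be the corresponding member of $S$. Then $i\ge m$, and $i$ is an $n$-resolution of both $V$ and $W$. So there is a clopen $H\subseteq U$, generated by strings of length at most $i$, with $\mu(U\setminus H)\le2\cdot4^{-n}$. Since strings in $F_i$ have length at least $i$, Lemma 3.1.2 applies to $H$ and gives
$$\mu(U\cap G_i\mid\rho)\le\frac{p_i}{100}+\frac{2\cdot4^{-n}}{\mu(\rho)}.$$
As $p_i=\beta^22^{-n}/4$, the right side is at most $p_i/50$ for large $n$. Thus infinitely many members of $S$ are not blocked, and $S$ escapes $U$. □

## 4.2 Martin-Löf and Weak 2-Randomness

Without access to the measure of $U$, the oracle need not be able to bound the blocked indices. It can still enumerate them, and their total weight is finite.

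**Lemma 4.2.1.** *Let $U$ be $\Sigma^0_1(A)$, and let $\rho\in F_m$ satisfy $\mu(U\mid\rho)<1/100$. The indices blocked by $(U,\rho)$ form an $A$-c.e. set of finite weight.*

*Proof.* The set is $A$-c.e. because $\mu(U\cap G_i\mid\rho)$ is uniformly approximable from below using $A$.

Work in $L^2(\mu(\cdot\mid\rho))$. For $i\ge m$, let $f_i$ take the value $\mu(G_i\mid\sigma)$ on $[\sigma]$ for each $\sigma\in F_i$, and put $\xi_i=1_{G_i}-f_i$. The function $\xi_i$ has mean zero on each cylinder of $F_i$. For $m\le j<i$, the function $\xi_j$ is constant on these cylinders. Hence the $\xi_i$ are orthogonal. Since $0<f_i<p_i$, we also have $0<\|\xi_i\|^2\le p_i$.

If $i$ is blocked, then
$$\int_U\xi_i\,d\mu(\cdot\mid\rho)\ \ge\ \mu(U\cap G_i\mid\rho)-p_i\,\mu(U\mid\rho)\ >\ \frac{p_i}{100}.$$
Bessel's inequality gives $\sum_{i\text{ blocked}}p_i/10^4\le\|1_U\|^2\le1$. The result follows because $p_i=\beta^2w(i)/4$. □

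**Theorem 4.2.2.** *Let $\mu$ be an atomless computable measure, $M$ an optimal c.e. semimeasure and $A$ an oracle.*

1. *If $\varnothing'\le_{LR}A$, then $M$ converges in both senses along every $\mu$-Martin-Löf random sequence relative to $A$.*
2. *Otherwise, for every $\delta>0$, some $\delta$-failure of $M$ is $\mu$-weakly 2-random relative to $A$.*

*Proof.* Part 1 is in Fact 2.2.1. For part 2, let $\mathcal U$ be the family of $\Sigma^0_1(A)$ classes. The set
$$Z=\{\langle n,x\rangle:K^{\varnothing'}(x)\le n\}$$
is $\Sigma^0_2$, and $w(Z)\le2$ by Kraft's inequality. Let $S=Z^*$.

Suppose $S$ does not escape some member of $\mathcal U$. By Lemma 4.2.1, after adding finitely many indices, we obtain an $A$-c.e. set $D\supseteq S$ of finite weight. The set
$$\{\langle n,x\rangle:\exists t\ \langle n,\langle x,t\rangle\rangle\in D\}$$
is $A$-c.e., has finite weight and contains $Z$. By (F3), $K^A(x)\le K^{\varnothing'}(x)+O(1)$. Theorem 1.2.4 then gives $\varnothing'\le_{LR}A$, contrary to the hypothesis. So $S$ escapes every member of $\mathcal U$, and we apply Proposition 3.3.2 to the countably many $A$-tests. □

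The same threshold therefore holds for every notion lying between Martin-Löf randomness and weak 2-randomness relative to $A$.

## 4.3 Consequences for the Randomness Hierarchy

**Corollary 4.3.1.** *For every optimal c.e. semimeasure $M$ and every $\delta>0$, some $\delta$-failure of $M$ with respect to $\lambda$ is Schnorr random relative to $\varnothing'$, weakly 2-random and Demuth random. It is also Oberwolfach, density and difference random. None of these notions implies SD randomness.*

*Proof.* We may assume $\delta<1/2$. Take $\alpha$ from Theorem 4.1.2 with $A=\varnothing'$. The components $D_i$ of a Demuth test are $\Sigma^0_1$ classes with $\varnothing'$-computable indices and $\lambda(D_i)\le2^{-i}$. Hence $(\bigcup_{i>n}D_i)_n$ is a Schnorr test relative to $\varnothing'$. So $\alpha$ lies in only finitely many $D_i$, and it is Demuth random. Weak 2-randomness implies Oberwolfach, density and difference randomness [2, 12].

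The c.e. supermartingale $M/\lambda$ stays between two positive constants along $\alpha$. Infinitely often it is multiplied by less than $2\delta$ in one step. It therefore has no limit, and $\alpha$ is not SD random. □

Remark: Normalizing the predictor does not help. For $\lambda$, inequality (2) gives $M(\tau^+)/(M(\tau0)+M(\tau1))<2\delta$ at the trials used in our constructions. The corresponding bound holds for every nondegenerate computable Bernoulli measure.

The sequence in Corollary 4.3.1 has to depend on $\delta$. Indeed, since $M/\lambda$ stays between positive constants, $M(\alpha_n\mid\alpha_{1:n-1})$ is bounded away from zero. It also has to depend on $M$. Recall that a Martin-Löf random $\alpha$ is density random if $\lambda(U\mid\alpha_{1:n})\to0$ for every $\Sigma^0_1$ class $U$ not containing it.

**Fact 4.3.2.** *For every density random $\alpha$, some optimal c.e. semimeasure converges on-sequence to $\lambda$ along $\alpha$.*

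*Proof.* Choose a rational $L$ that bounds $M/\lambda$ along $\alpha$. Let $H$ be the c.e. set of strings having a prefix $x$ with $M(x)>L\lambda(x)$. Let $\nu(x)$ be the supremum of $\sum_{y\in P}M(y)$ over finite prefix-free sets $P\subseteq H$ of strings $y\succeq x$. Then $M'=(\lambda+\nu)/2$ is a c.e. semimeasure. It is optimal, since $\nu\ge M$ on $H$ and $\lambda\ge M/L$ outside $H$.

A minimal member $y$ of $H$ has its parent outside $H$, so $M(y)\le2L\lambda(y)$. Hence $\nu(x)/\lambda(x)\le2L\,\lambda([H]\mid x)$ for $x\prec\alpha$. The right side tends to $0$ along $\alpha$. Thus $M'/\lambda\to1/2$ along $\alpha$, which gives on-sequence convergence. □

# 5 The Necessity of 2-Computable Randomness

We turn to the scale on which Kusum's positive theorem is stated. In this section the measure is $\lambda$ and $M$ is a mixture.

Here the positions of the errors must be hidden from an $A$-computable gambler. We choose them so that enumerating infinitely many of them would solve the halting problem.

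## 5.1 Hidden Forced Bits

Let $e_0,e_1,\dots$ be a computable enumeration of $\varnothing'$ without repetitions. Dekker's set of *true stages* is
$$T=\{t:e_s>e_t\text{ for all }s>t\}.$$
It is infinite and co-c.e. For $t\in T$,
$$\varnothing'\cap[0,e_t)=\{e_0,\dots,e_t\}\cap[0,e_t), \tag{4}$$
$$T\cap[0,t]=\{u\le t:e_s>e_u\text{ whenever }u<s\le t\}. \tag{5}$$
By (4), any oracle that enumerates an infinite subset of $T$ computes $\varnothing'$.

Take a universal Martin-Löf test $(O_n)$ relative to $\varnothing'$ with $\lambda(O_n)\le2^{-n-1}$. Run the oracle enumeration of $O_n$ for $t$ steps, answering queries below $e_t$ according to $\{e_0,\dots,e_t\}$ and stopping at any other query. Let $O_{n,t}$ be the finite set of strings listed. It is computable from $n$ and $t$. For $t\in T$ we have $[O_{n,t}]\subseteq O_n$. Every member of $O_n$ lies in $[O_{n,t}]$ for all sufficiently large $t\in T$.

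**Definition 5.1.1.** *We define active strings by recursion on length. Let $n(x)=|y|+2$, where $y$ is the longest active proper prefix of $x$, and let $n(x)=0$ if there is none. Then $x$ is active if*

- *$|x|\in T$ and $|x|\ge n(x)$, and*
- *the string obtained by deleting the first $n(x)$ bits of $x$ has a prefix in $O_{n(x),|x|}$.*

*A string is legal if it has no prefix $yb0$ with $y$ active and $b\in\{0,1\}$.*

Given $x$, we can carry out the recursion computably with the right side of (5), for $t=|x|$, in place of $T$. The answer is correct whenever $|x|\in T$. So the active strings form a co-c.e. set, and the legal strings form a c.e. set closed under prefixes.

Two observations will be used repeatedly. A child of an active string is never active. If $x$ is legal, then $x1$ is legal, and $x0$ is legal unless the parent of $x$ is active.

**Lemma 5.1.2.** *There is $\delta>0$ such that, for every legal active $y$, some bit $b$ satisfies*
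$$|M(b\mid y)-1/2|>\delta\qquad\text{or}\qquad|M(1\mid yb)-1/2|>\delta. \tag{6}$$

*Proof.* Define
$$\nu(x)=\begin{cases}0&\text{if }x\text{ is not legal},\\ M(x1)&\text{if }x\text{ is legal and its parent is active},\\ M(x)&\text{otherwise}.\end{cases}$$
Legality and inactivity are c.e., and $M(x1)\le M(x)$, so $\nu$ is c.e. It is a semimeasure because $\nu\le M$ and, in the second case, $\nu(x0)=0$.

Let $\gamma\in(0,1]$ be a weight attached to $\nu$ in the mixture. Then $M-\gamma\nu$ is a semimeasure. For legal active $y$ we have $\nu(y)=M(y)$ and $\nu(yb)=M(yb1)$, so
$$M(y)-M(y0)-M(y1)\ge\gamma\big(M(y)-M(y01)-M(y11)\big).$$
Put $\delta=\gamma/10$. If (6) failed for both $b$, the left side would be at most $0.2\,\gamma M(y)$. The right side would be at least $\gamma(1-2\cdot0.6^2)M(y)=0.28\,\gamma M(y)$, a contradiction. □

Fix this $\delta$. If $y$ is legal and active and $b$ satisfies (6), we call $yb1$ an *error string*. Error strings are legal, and their parents are not active.

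## 5.2 Avoiding Computable Martingales

In this subsection, assume that some sequence $Y$ is computably random relative to $A$ but not 2-computably random. Then $\varnothing'\not\le_TA$, and $Y$ is not 2-random.

The first lemma is the restarting argument of Bienvenu and Miller [3, Theorem 2.3].

**Lemma 5.2.1.** *Let $N$ be a rational $A$-martingale, $x$ a string and $r>N(x)$ a rational. There is a sequence $Z$, not 2-random, such that $N(xZ_{1:j})<r$ for all $j$.*

*Proof.* No tail of $Y$ is 2-random. Suppose that $N$ reaches $r$ beyond $x$ along $xZ$ for every tail $Z$ of $Y$. Consider the strategy that bets the same proportions as $N$ does above $x$, and restarts whenever its capital has grown by a factor of at least $r/N(x)$. This is an $A$-computable martingale that is unbounded along $Y$, a contradiction. □

**Lemma 5.2.2.** *Let $\sigma$ be empty or an error string, let $N$ be a rational $A$-martingale, and let $\eta>0$. Some error string $yb1$ with $\sigma\preceq y$ satisfies*
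$$N(yb1)\le\frac{N(\sigma)}{1-2^{-|\sigma|-1}}+15\eta.$$

*Proof.* Write $n=|\sigma|$, and put
$$v=\lim_{\ell\to\infty}\ \inf\{N(x):x\text{ is legal},\ \sigma\preceq x,\ |x|\ge\ell\}.$$
If $Z\notin O_n$, then $\sigma Z$ has no active prefix of length at least $n$, so all its prefixes are legal. Thus, at each length, a fraction at least $1-2^{-n-1}$ of the extensions of $\sigma$ are legal. Averaging $N$ over that length gives
$$v\le N(\sigma)/(1-2^{-n-1}).$$

Choose a rational $u\in(v-\eta,v)$ and $\ell>n$ such that $N(x)>u$ for all legal $x\succeq\sigma$ of length at least $\ell$. Those among these $x$ with $N(x0)\le u$ form an $A$-c.e. set. For each of them $x0$ is illegal, so the parent of $x$ is active and $|x|-1\in T$. Since $\varnothing'\not\le_TA$, this set is finite. After increasing $\ell$, we therefore have
$$N(x0),\,N(x1)>v-\eta\quad\text{for all legal }x\succeq\sigma\text{ with }|x|\ge\ell. \tag{7}$$

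Choose such an $x$ with $N(x)<v+\eta$. If its parent is active, replace $x$ by $x1$; by (7), $N(x1)=2N(x)-N(x0)<v+3\eta$. In either case, $x$ is now legal, its parent is not active, and $N(x)<v+3\eta$. By Lemma 5.2.1 there is $Z$, not 2-random, with $N(xZ_{1:j})<v+3\eta$ for all $j$.

The sequence $xZ$ has infinitely many active prefixes. Otherwise the function $n(\cdot)$ would take a constant value $n'$ on its long prefixes. Deleting $n'$ bits from $xZ$ leaves a sequence that is not 2-random and hence lies in $O_{n'}$. Every sufficiently long prefix of $xZ$ with length in $T$ would then be active, a contradiction.

Let $y$ be the shortest active prefix of $xZ$ with $|y|\ge|x|$. It is legal, because $x$ is legal and no proper prefix of $y$ of length at least $|x|-1$ is active. Both $y0$ and $y1$ are legal as well. By (7), $N$ exceeds $v-\eta$ at all four grandchildren of $y$. The average of these four values is $N(y)<v+3\eta$. So each is less than
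$$4(v+3\eta)-3(v-\eta)=v+15\eta.$$
By Lemma 5.1.2, one of these grandchildren is an error string. □

## 5.3 A Converse to the Positive Result

**Theorem 5.3.1.** *Let $M$ be a mixture and $A$ an oracle. For the measure $\lambda$, the following are equivalent.*

1. *$M$ converges off-sequence along every sequence computably random relative to $A$.*
2. *$M$ converges on-sequence along every sequence computably random relative to $A$.*
3. *Computable randomness relative to $A$ implies 2-computable randomness.*

*Proof.* The implication (3)⇒(1) is Theorem 2.1.1, and (1)⇒(2) holds because $\lambda(b\mid\sigma)=1/2$.

Suppose (3) fails, so that Section 5.2 applies. List the rational $A$-martingales, not necessarily effectively, as $N_0,N_1,\dots$. Put $\sigma_0=\epsilon$. Given $\sigma_s$ of length at least $s$, choose a rational $c_s>0$ with $c_sN_s(\sigma_s)\le2^{-s}$, and let $D_s=\sum_{j\le s}c_jN_j$. Lemma 5.2.2 gives an error string $\sigma_{s+1}=yb1$ with $\sigma_s\preceq y$ and
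$$D_s(\sigma_{s+1})\le\frac{D_s(\sigma_s)}{1-2^{-s-1}}+2^{-s}.$$
It follows that
$$D_{s+1}(\sigma_{s+1})\le\frac{D_s(\sigma_s)}{1-2^{-s-1}}+2^{-s+1}.$$
Since $\prod_s(1-2^{-s-1})>0$, the values $D_s(\sigma_s)$ are bounded.

Let $\alpha=\bigcup_s\sigma_s$. No $N_j$ tends to infinity along $\alpha$, so $\alpha$ is computably random relative to $A$ by (F4). Infinitely many prefixes of $\alpha$ are error strings. By (6), $|M(\alpha_n\mid\alpha_{1:n-1})-1/2|>\delta$ infinitely often. Hence (2) fails. □

**Corollary 5.3.2.** *Let $M$ be a mixture. Let $\mathcal R$ be Schnorr randomness, computable randomness, Martin-Löf randomness or weak 2-randomness, with respect to $\lambda$ and relative to any oracle. In either sense of convergence, $M$ converges along all $\mathcal R$-random sequences if and only if $\mathcal R$ implies 2-computable randomness.*

*Proof.* Sufficiency follows from Theorem 2.1.1. For computable randomness, necessity is Theorem 5.3.1. In the other cases, Theorems 4.1.2 and 4.2.2 show that the oracle meets the relevant threshold. Then $\mathcal R$ implies 2-randomness, as in the proof of Fact 2.2.1, and hence 2-computable randomness. □

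# 6 Conclusion

## 6.1 Main Contributions

The negative result of [8] concerns one optimal semimeasure, the uniform measure and difference randomness. Theorems 4.1.2 and 4.2.2 apply to every optimal semimeasure and every atomless computable measure, and they identify exactly which relativizations of Schnorr, Martin-Löf and weak 2-randomness admit failure. Even Schnorr randomness relative to the halting problem does. It follows that neither Oberwolfach randomness nor density randomness implies SD randomness, which answers two questions from [8].

Corollary 5.3.2 shows that the positive result of [8] cannot be improved along any of the four scales considered. This is a statement about randomness notions. It does not say that each individual sequence on which $M$ converges is 2-computably random.

## 6.2 Open Questions

Theorem 5.3.1 is proved only for mixtures and the uniform measure. The mixture assumption enters in Lemma 5.1.2. We do not know whether the theorem holds for every optimal c.e. semimeasure.

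Section 4 requires some assumption on the measure. If $\mu$ is concentrated on one computable sequence, that sequence is $\mu$-2-random and no failure is possible. We leave open whether Theorems 4.1.2 and 4.2.2 extend to all computable measures that are not purely atomic.
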